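# The exact range of validity of Páles–Zeidan second-order conditions for strict local Pareto minima under one-sided Hessian bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which one-sided bounds on the Hessians of the data allow strict local Pareto minima of order two to be recognized along rays. We consider inequality constrained problems in $\mathbb R^n$, $n\ge2$, whose Lipschitz data are strictly differentiable and have finite Páles–Zeidan derivatives at the reference point. Every upper Hessian bound given by a convex, rotation invariant cone has an explicit threshold $\tau$. The uniform form of the dual second-order condition is sufficient for all problems with $N$ objectives and active constraints if and only if $N\le\tau$ or $n\le\tau+1$. Its pointwise form is sufficient if and only if $n\le\tau$. Sufficiency needs no constraint qualification, and both forms are necessary under the Mangasarian–Fromovitz condition. For unconstrained problems with Laplacians bounded above, the uniform condition is therefore exact for two objectives, and it fails for three when $n\ge4$. We also classify the corresponding lower bounds and, for unconstrained scalar problems, all conic upper bounds.

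*Key words and phrases:* Strict local Pareto minima of order two; Páles–Zeidan derivatives; One-sided Hessian bounds; Superharmonic functions

*2020 Mathematics Subject Classification:* 90C46; 90C29; 49J52; 31B05

## 1. Introduction

Second-order directional derivatives, such as those of Páles and Zeidan [16], are computed along single rays. They yield necessary optimality conditions for Lipschitz multiobjective problems (see Constantin [6], Luu and Tung [15]). Sufficient conditions are more delicate, because information on each ray must be turned into an estimate on a neighborhood.

Ginchev, Guerraggio and Rocca [8] proved sufficiency for $C^{1,1}$ data, an assumption that is still in use [13]. Bednařík and Pastor [1, 2] and Ginchev and Guerraggio [7] weakened it to $\ell$-stability, which requires the first derivative to be calm at the reference point. As far as we know, this is the weakest hypothesis used so far. Ginchev and Ivanov [9] showed that $C^1$ regularity is not enough. Luu and Tung [15, Theorem 5.1] stated a sufficient condition under first-order regularity alone. Their proof replaces a fixed direction by a convergent sequence of directions inside a second-order quotient. The examples of Section 4 show that the statement, read for nonzero critical directions, is false.

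Our aim is to determine when it becomes true. We allow the Hessians to be unbounded, or to be measures, and we constrain them from one side by a cone of matrices. For convex, rotation invariant cones, and for strictly differentiable data with finite Páles–Zeidan derivatives, we obtain a complete answer. It depends on the number of objectives. Each further objective can lower the dimension of the critical cone. The uniform condition can fail once this cone, while still of dimension at least two, is thin enough to carry a logarithmic singularity that the Hessian bound permits. The positive results contain the $\ell$-stable case for the problems considered here, and they also cover data whose second-order derivative is discontinuous in the direction.

Section 2 fixes the notation and records the necessary conditions. Section 3 proves sufficiency, with an exact formula for the growth constant. Section 4 constructs counterexamples in all remaining cases. Section 5 removes convexity and rotation invariance for unconstrained scalar problems.

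## 2. Preliminaries

Let $n\ge2$, and consider the problem

$$(MP)\qquad \min\{(f_1(x),\dots,f_m(x)) : x\in\mathbb R^n,\ g_i(x)\le0\ (i\in I)\},$$

where $I$ is finite. We take the feasible reference point to be $0$ and assume that the inactive constraints are continuous there. The point $0$ is a *strict local Pareto minimum of order two* (Jiménez [14]) if, for some $c>0$,

$$\max_k\,(f_k(x)-f_k(0))\ge c|x|^2$$

for all feasible $x$ near $0$.

List the functions $f_k-f_k(0)$ and the active constraints as $h_1,\dots,h_N$, and call them the *active functions*. For $h$ differentiable at $0$, put

$$h_t(x):=\frac{h(tx)-h(0)-t\nabla h(0)\cdot x}{t^2/2}\qquad(t>0).$$

If $h$ is strictly differentiable at $0$, its upper and lower Páles–Zeidan derivatives are

$$h^{00}_+(u)=\limsup_{t\downarrow0}h_t(u),\qquad h^{00}_-(u)=\liminf_{t\downarrow0}h_t(u).$$

In Sections 2–4 we assume:

**(H)** Each $h_i$ is Lipschitz near $0$ and strictly differentiable at $0$, and $h^{00}_{i,\pm}(u)$ is finite for every $u\in\mathbb R^n$.

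Write $p_i=\nabla h_i(0)$. The critical cone and the set of Fritz John multipliers are

$$K:=\{u: p_i\cdot u\le0\ \ \forall i\},\qquad \Lambda:=\Big\{\lambda\in\mathbb R^N_+:\sum_i\lambda_i=1,\ \sum_i\lambda_ip_i=0\Big\}.$$

With $\max\emptyset=-\infty$ and $\inf\emptyset=+\infty$, define

$$q(u):=\liminf_{t\downarrow0}\ \max_{\lambda\in\Lambda}\sum_i\lambda_ih_{i,t}(u),\qquad \alpha:=\liminf_{x\to0}\frac{\max_i h_i(x)}{|x|^2/2}.$$

The function $q$ is positively homogeneous of degree two, and

$$\max_{\lambda\in\Lambda}\sum_i\lambda_ih^{00}_{i,-}(u)\ \le\ q(u)\ \le\ \max_{\lambda\in\Lambda}\sum_i\lambda_ih^{00}_{i,+}(u).$$

We study a pointwise and a uniform second-order condition:

$$(P)\quad q(u)>0\quad\forall u\in K\setminus\{0\},\qquad\qquad (U)\quad \inf_{u\in K,\,|u|=1}q(u)>0.$$

Condition (P) is of the type used in [8]. It holds if every nonzero critical direction has a multiplier $\lambda\in\Lambda$ with $\sum_i\lambda_ih^{00}_{i,-}(u)>0$, which is inequality (5.2) of [15].

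The following facts are standard; compare [15, Theorem 3.2].

**Proposition 2.1.**

(a) *One has $\alpha\le q(u)$ for every unit vector $u\in K$.*

(b) *If $\alpha>0$, then $0$ is a strict local Pareto minimum of order two. The converse holds under the Mangasarian–Fromovitz condition (MFCQ): some $d$ satisfies $\nabla g_i(0)\cdot d<0$ for all active constraints.*

*Proof.* (a) Let $\beta>q(u)$. By (H), there are $t_j\downarrow0$ such that $h_{i,t_j}(u)\to a_i\in\mathbb R$ and $\max_{\lambda\in\Lambda}\sum_i\lambda_ia_i\le\beta$. Linear programming duality gives $w$ with $a_i+p_i\cdot w\le\beta$ for all $i$. Strict differentiability and $p_i\cdot u\le0$ yield

$$h_i(t_ju+t_j^2w/2)\le(\beta+o(1))\,t_j^2/2.$$

Hence $\alpha\le\beta$.

(b) At a feasible point, a positive value of $\max_ih_i$ is attained by an objective. This proves the first assertion.

If $\alpha\le0$, there are $0\ne x_j\to0$ and $\varepsilon_j\downarrow0$ with $\max_ih_i(x_j)\le\varepsilon_j|x_j|^2$. Scale $d$ so that $\nabla g_i(0)\cdot d\le-2$ for the active constraints. By strict differentiability, $x_j'=x_j+\varepsilon_j|x_j|^2d$ is feasible for large $j$. Moreover $f_k(x_j')-f_k(0)\le o(|x_j'|^2)$ for all $k$. So $0$ is not strict of order two. ■

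We now describe the Hessian bounds. Let $\mathbb S^n$ be the space of symmetric matrices, with the semidefinite order. Write $X=X_+-X_-$ for the decomposition into positive and negative parts, and from now on let $I$ denote the identity matrix.

**Definition 2.1.** A closed convex cone $\mathcal F\subsetneq\mathbb S^n$ is *admissible* if it contains all negative semidefinite matrices and is invariant under orthogonal conjugation. Put

$$E_r:=\operatorname{diag}(1,\underbrace{-1,\dots,-1}_{r-1},\underbrace{0,\dots,0}_{n-r})\qquad(1\le r\le n).$$

The *threshold* $\tau=\tau(\mathcal F)$ is the least $r$ with $E_r\in\mathcal F$. If there is no such $r$, we set $\tau=\infty$.

Up to rotation and a positive factor, $E_r$ is the Hessian of $-\log\operatorname{dist}(\cdot,V)$ for a subspace $V$ of codimension $r$.

If $X\in\mathcal F$ and $Y\le X$, then $Y\in\mathcal F$. Hence $E_r\in\mathcal F$ exactly when $r\ge\tau$. The polar cone

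$$\mathcal F^\circ=\{A:\operatorname{tr}(AX)\le0\ \ \forall X\in\mathcal F\}$$

is nonzero and rotation invariant, and its elements are positive semidefinite. Averaging over rotations gives $I\in\mathcal F^\circ$. In particular, $\tau\ge2$.

For a continuous function $v$ and a constant $C\ge0$, we write $D^2v-CI\in\mathcal F$ if

$$\operatorname{tr}(AD^2v)\le C\operatorname{tr}A\qquad\forall A\in\mathcal F^\circ$$

in the sense of distributions. For $C^2$ functions this is the pointwise inclusion. The relation is preserved by mollification, and it implies $\Delta v\le nC$. Let $\mathcal U(\mathcal F)$ be the class of functions that satisfy it near $0$ for some $C$.

**Example 2.1.** Evaluating each bound at $E_r$ gives the following thresholds. A value larger than $n$ is to be read as $\infty$.

| Cone $\mathcal F$ | $\tau$ |
|---|---|
| $\operatorname{tr}X\le0$ (Laplacian bounded above) | $2$ |
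| $\gamma\operatorname{tr}X_+\le\operatorname{tr}X_-$, with $\gamma\ge1$ | $\lceil\gamma\rceil+1$ |
| the sum of the $p$ largest eigenvalues is $\le0$ | $n-p+2$ |
| $X\le0$ (semiconcave functions) | $\infty$ |

**Remark 2.1.** For Lipschitz $h\in\mathcal U(\mathcal F)$, the strict differentiability in (H) follows from finiteness of the Páles–Zeidan derivatives, defined through the Clarke derivative $h^0$ as in [15]. Indeed, $(h(tx)-h(0))/t$ then converges locally uniformly to $h^0(0;x)$. This limit is convex and superharmonic, hence linear. A Lipschitz function with a linear Clarke derivative is strictly differentiable [5, Proposition 2.2.4].

Open balls are denoted by $B_\rho(x)$, with $B_\rho=B_\rho(0)$. We write $\operatorname{avg}$ for the mean value with respect to Lebesgue measure of the appropriate dimension.

Finally, let $\mathcal E$ be the class of functions $e$, strictly differentiable at $0$, for which the quotients $e_t$ with small $t$ are equicontinuous on $\overline B_2$. These quotients are then uniformly bounded there, since $e_t(0)=0$. An $\ell$-stable function is strictly differentiable [1] and satisfies $|\nabla e(x)-\nabla e(0)|\le L|x|$ almost everywhere near $0$. Its quotients are $4L$-Lipschitz on $\overline B_2$, so it belongs to $\mathcal E$.

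## 3. Second-order sufficient conditions under one-sided Hessian bounds

Throughout this section and the next, $\mathcal F$ is an admissible cone with threshold $\tau$.

**Theorem 3.1.** *Assume (H), and let $h_i=v_i+e_i$ with $v_i\in\mathcal U(\mathcal F)$ and $e_i\in\mathcal E$ for every $i$.*

(a) *If $\dim K\le1$ or $n-\dim K<\tau$, then*

$$\alpha=\inf_{u\in K,\ |u|=1}q(u).\tag{3.1}$$

*Consequently, (U) implies that $0$ is a strict local Pareto minimum of order two. Under (MFCQ) the two statements are equivalent.*

(b) *If $n\le\tau$, then (3.1) holds, and the infimum is attained whenever $K\ne\{0\}$. Thus (P) and (U) are equivalent.*

**Remark 3.1.** Taking $v_i=0$ and $\tau=\infty$ recovers the conditions for $C^{1,1}$ and $\ell$-stable data [2, 7, 8] in the setting of (MP). For such data the quotients $h_{i,t}$ are equicontinuous. Here they need not be, and Lemma 3.2 below replaces equicontinuity.

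Testing a cone against radial fundamental solutions is the idea behind the Riesz characteristic of Harvey and Lawson [10, 11]. The differential operator in the proof of Lemma 3.2 is the one in the Caffarelli–Silvestre extension [4].

We need two lemmas. The first turns bounds on individual rays into a uniform bound.

**Lemma 3.1.** *Let $v\in\mathcal U(\mathcal F)$ be differentiable at $0$, and suppose that $\liminf_{t\downarrow0}v_t(u)>-\infty$ for every $u$. Then there is $M$ such that, near $0$,*

$$v(x)-v(0)-\nabla v(0)\cdot x\ge-M|x|^2.$$

*Proof.* We may assume $v(0)=0$ and $\nabla v(0)=0$. The function $w=(C|x|^2/2-v)_+$ is subharmonic. The measurable sets

$$\{y\in B_2:\ w(ty)\le Lt^2\ \text{ for all }0<t\le1/L\}$$

increase to $B_2$ as $L\to\infty$. Fix a large $L$ for which the complement has relative measure at most $2^{-n-3}$.

For $t\le1/L$ and $x\in B_t$, the mean value inequality on $B_t(x)$ gives

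$$w(x)\le2^n\operatorname*{avg}_{B_{2t}}w\le2^nLt^2+\tfrac18\sup_{B_{2t}}w.$$

Thus $s(t)=t^{-2}\sup_{B_t}w$ satisfies $s(t)\le2^nL+s(2t)/2$. By iteration, $s$ is bounded as $t\downarrow0$. ■

The second lemma is a weak Harnack inequality on subspaces.

**Lemma 3.2.** *Let $V$ be a subspace of codimension $r<\tau$. There is $C_0>1$, depending only on $\mathcal F$ and $n$, with the following property. If $w\ge0$ is continuous and $D^2w-CI\in\mathcal F$ on $B_{6\rho}(x)$, then*

$$\operatorname*{avg}_{(x+V)\cap B_\rho(x)}w\ \le\ C_0\Big(\inf_{B_\rho(x)}w+C\rho^2\Big).\tag{3.2}$$

*For $r=n$, the left side means $w(x)$.*

*Proof.* By translation and scaling, take $x=0$ and $\rho=1$. Adding $C(36-|x|^2)/2$ reduces the claim to $C=0$. By mollification we may assume that $w$ is smooth near $\overline B_5$.

For $x'\in B_1$ we have $B_3\subset B_4(x')\subset B_5$. Since $w$ is nonnegative and superharmonic,

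$$\int_{B_3}w\le|B_4|\inf_{B_1}w.\tag{3.3}$$

This settles the case $r=0$.

Let $r\ge1$. Since $E_r\notin\mathcal F$, some $A\in\mathcal F^\circ$ has $\operatorname{tr}(AE_r)>0$. Average $A$ over the group $O(1)\times O(r-1)\times O(n-r)$, which fixes $E_r$, and normalize. This gives

$$A=\operatorname{diag}(1,bI_{r-1},cI_{n-r})\in\mathcal F^\circ,\qquad b,c\ge0,\qquad a:=(r-1)b<1.$$

Write points as $y+z$ with $y\in V$ and $z=s\theta\in V^\perp$, where $|\theta|=1$. Every rotation of $A$ lies in $\mathcal F^\circ$. Hence, for $s>0$,

$$(1-b)\,\partial_s^2w+b\,\Delta_zw+c\,\Delta_yw\le0.\tag{3.4}$$

Let $\chi(y)=(4-|y|^2)_+^3$. Since $\Delta\chi\ge0$ near the boundary of its support, there is $\kappa>0$ with $-c\Delta\chi\le\kappa\chi$. Put

$$W(s):=\int_V\chi(y)\operatorname*{avg}_{\theta\in V^\perp,\,|\theta|=1}w(y+s\theta)\,dy\qquad(0\le s\le1).$$

If $V=\{0\}$, the integral means evaluation at $0$. Average (3.4) over $\theta$, multiply by $\chi$, and integrate by parts in $y$. The result is

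$$W''+\frac as\,W'\le\kappa W.$$

Let $\gamma=(1-a)/2>0$, and choose $s_0\in(0,1]$ with $\gamma^2/s_0^2\ge\kappa$. On $(0,s_0]$, the function $\psi(s)=1-(s/s_0)^\gamma$ satisfies

$$\psi''+\frac as\,\psi'=\gamma^2s^{\gamma-2}s_0^{-\gamma}\ge\kappa\ge\kappa\psi.$$

Therefore $Z=W-W(0)\psi$ satisfies $Z''+aZ'/s\le\kappa Z$, with $Z(0)=0$ and $Z(s_0)\ge0$. Such a function cannot have a negative interior minimum. Hence $W\ge W(0)\psi$ on $[0,s_0]$.

Integrating against $s^{r-1}ds$ gives, with positive constants $c_1,c_2$,

$$\int_{B_3}w\ge c_1W(0)\ge c_2\int_{V\cap B_1}w.$$

Together with (3.3), this proves (3.2). ■

*Proof of Theorem 3.1.* By Proposition 2.1, only the inequality $\inf q\le\alpha$ and the attainment in (b) remain to be proved.

If $\Lambda=\emptyset$, then $K\ne\{0\}$ by Gordan's theorem and $q\equiv-\infty$, so there is nothing to prove. If $\alpha=+\infty$, then $K=\{0\}$ by Proposition 2.1(a) and (H), and we are again done. Assume from now on that $\Lambda\ne\emptyset$ and $\alpha<+\infty$.

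*Step 1: a critical direction.* By Lemma 3.1, there is $M$ such that $v_{i,t}\ge-M$ and $h_{i,t}\ge-M$ on $B_2$ for small $t$. For $\lambda\in\Lambda$ we have

$$\sum_i\lambda_ih_{i,t}(z)=\frac2{t^2}\sum_i\lambda_ih_i(tz)\le\frac2{t^2}\max_ih_i(tz).$$

So $\alpha$ is finite. Choose $t_j\downarrow0$, unit vectors $z_j\to u$ and numbers $\alpha_j\to\alpha$ such that $\max_ih_i(t_jz_j)\le\alpha_jt_j^2/2$. Then

$$\sum_i\lambda_ih_{i,t_j}(z_j)\le\alpha_j\quad(\lambda\in\Lambda),\qquad p_i\cdot z_j\le\frac{t_j}2(\alpha_j+M).\tag{3.5}$$

In particular, $u\in K$.

*Step 2: the case $\dim K=1$.* Hoffman's error bound [12] states that $\operatorname{dist}(z,K)\le c\max_i(p_i\cdot z)_+$ for a constant $c$. Thus $\operatorname{dist}(z_j,K)=O(t_j)$. Since $K$ lies on a line and $|z_j|=1$, we get $|z_j-u|=O(t_j)$. Strict differentiability then gives $h_{i,t_j}(z_j)-h_{i,t_j}(u)\to0$. By (3.5), $q(u)\le\alpha$.

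*Step 3: limiting lower values.* In the remaining cases, put $D=K$ for (a) and $D=\mathbb R_+u$ for (b). Then $D$ is a convex cone with $u\in D\subset K$, and $V=\operatorname{span}D$ has codimension less than $\tau$. Since $u+D\subset D$, the set $D$ occupies at least a fixed positive proportion of $V\cap B_\rho(u)$ for every $\rho>0$.

Put $v_{ij}=v_{i,t_j}+e_{i,t_j}(u)$. These functions satisfy $D^2v_{ij}-2CI\in\mathcal F$ on $B_2$, for a fixed $C$. They are uniformly bounded below there, and $v_{ij}(u)=h_{i,t_j}(u)$ is bounded by (H). After passing to a subsequence, the limits

$$\mu_i(\rho):=\lim_{j\to\infty}\ \inf_{B_\rho(u)}v_{ij}$$

exist for all rational $\rho\in(0,1)$. As $\rho\downarrow0$, they increase to finite numbers $\ell_i$.

Equicontinuity of the $e_{i,t}$ gives $\ell_i\le\liminf_jh_{i,t_j}(z_j)$. Hence (3.5) yields

$$\sum_i\lambda_i\ell_i\le\alpha\qquad\forall\lambda\in\Lambda.\tag{3.6}$$

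*Step 4: passage to a fixed ray.* Let $\delta\in(0,1)$. Choose a rational $\rho\in(0,\delta/6)$ such that, for all $i$ and all large $j$,

$$\mu_i(6\rho)>\ell_i-\delta,\qquad |h_{i,t_j}-v_{ij}|\le\delta\ \text{ on }B_\rho(u).$$

For large $j$, the function $w_{ij}=v_{ij}-\ell_i+\delta$ is nonnegative on $B_{6\rho}(u)$, and $\inf_{B_\rho(u)}w_{ij}\le2\delta$. Lemma 3.2 gives

$$\operatorname*{avg}_{D\cap B_\rho(u)}\ \sum_iw_{ij}\le C_1\delta,$$

where $C_1$ does not depend on $j$, $\rho$ or $\delta$. By Fatou's lemma, some $y\in D\cap B_\rho(u)$ satisfies $\liminf_j\sum_iw_{ij}(y)\le C_1\delta$.

By (3.6), for every $\lambda\in\Lambda$,

$$\sum_i\lambda_ih_{i,t_j}(y)\le\sum_i\lambda_i\big(\ell_i+w_{ij}(y)\big)\le\alpha+\sum_iw_{ij}(y).$$

Hence $q(y)\le\alpha+C_1\delta$, while $|y-u|<\delta$. Letting $\delta\downarrow0$ and using homogeneity, we obtain

$$\inf_{y\in D,\ |y|=1}q(y)\le\alpha.$$

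For $D=K$ this proves (a). For $D=\mathbb R_+u$ it says that $q(u)\le\alpha$, which proves (b). ■

**Corollary 3.1.** *Let (MP) have two objectives and no constraints. Assume (H), and suppose that $\Delta f_1$ and $\Delta f_2$ are bounded above near $0$ as distributions. Then $0$ is a strict local Pareto minimum of order two if and only if (U) holds.*

*Proof.* If $\Lambda=\emptyset$, both statements are false. Otherwise $p_1$ and $p_2$ are linearly dependent, so $n-\dim K\le1<\tau=2$. Apply Theorem 3.1(a). ■

The next corollary treats lower Hessian bounds. The continuity estimate behind it is known; see [11].

**Corollary 3.2.** *Assume (H), $\tau=\infty$, and $-h_i\in\mathcal U(\mathcal F)$ for all $i$. Then every $h_i$ belongs to $\mathcal E$. Hence (P) implies that $0$ is a strict local Pareto minimum of order two.*

*Proof.* Let $v=-h_i$. By Lemma 3.1, the $v_t$ are uniformly bounded below on $B_{20}$ for small $t$. For $|x|\le2$, put $\omega(\rho)=v_t(x)-\inf_{B_\rho(x)}v_t$. Apply Lemma 3.2 with $r=n$ to $v_t-\inf_{B_{6\rho}(x)}v_t$. For $\rho\le3$, this gives

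$$\omega(6\rho)\le C_0\big(\omega(6\rho)-\omega(\rho)+2C\rho^2\big).$$

Since $0\in B_3(x)$ and $v_t(0)=0$, the difference $\omega(18)-\omega(3)$ is uniformly bounded. So is $\omega(18)$, by the case $\rho=3$. The inequality can be rewritten as

$$\omega(\rho)\le(1-C_0^{-1})\,\omega(6\rho)+2C\rho^2.$$

Hence $\omega(\rho)\to0$ as $\rho\downarrow0$, uniformly in $x$ and $t$. This is equicontinuity. Now apply Theorem 3.1(b) with $v_i=0$. ■

**Example 3.1.** The finiteness in (H) cannot be dropped, even for semiconcave data. On $\mathbb R^2$, let

$$f_1=|x|^2-4(-x_2)_+^{4/3},\qquad f_2=|x|^2-4\big(x_2+2|x_1|^{3/2}\big)_+^{4/3}.$$

Both functions are $C^1$ and semiconcave, with zero gradient at $0$. On an initial segment of each ray, one of them equals $|x|^2$. Thus $q(u)=2|u|^2$. Nevertheless, both are negative on the curve $x_2=-|x_1|^{3/2}$ for small $x_1\ne0$.

## 4. The exact range of validity

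Fix $n\ge2$ and $N\ge1$. We call a condition *sufficient in a class* if it implies strict local Pareto minimality of order two for every problem (MP) whose $N$ active functions belong to that class and satisfy (H).

**Theorem 4.1.** *Let $\mathcal F$ be admissible, with threshold $\tau$.*

(a) *(U) is sufficient in $\mathcal U(\mathcal F)$ if and only if $N\le\tau$ or $n\le\tau+1$.*

(b) *(P) is sufficient in $\mathcal U(\mathcal F)$ if and only if $n\le\tau$.*

(c) *Each of (U) and (P) is sufficient in $-\mathcal U(\mathcal F)$ if and only if $\tau=\infty$.*

*Whenever sufficiency fails, there is an unconstrained counterexample with $C^1$ objectives in which $h^{00}_{i,+}=h^{00}_{i,-}$, one multiplier serves all critical directions, and $0$ is not even a weak local Pareto minimum.*

The counterexamples use ridges. These are functions with prescribed values on a subspace that are almost zero away from it.

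**Lemma 4.1.** *Let $E_r\in\mathcal F$, and write $x=(y,z)\in\mathbb R^{n-r}\times\mathbb R^r$. Let $\chi,\tilde\chi\ge0$ be smooth, compactly supported functions of $y$ that agree outside a compact set $Z$ on which $\tilde\chi>0$. The set $Z$ may be empty. Put $\kappa=\sup\|D^2\chi\|$. For all small $\varepsilon>0$, there are smooth functions $T_\varepsilon$, vanishing for $|z|\ge1/4$, such that*

$$0\le T_\varepsilon(y,z)\le\tilde\chi(y)=T_\varepsilon(y,0),\qquad D^2T_\varepsilon-(\kappa+1)I\in\mathcal F.$$

*For each $\sigma>0$, $T_\varepsilon\to0$ uniformly on $\{|z|\ge\sigma\}$ as $\varepsilon\downarrow0$. When $r=n$, take $\chi=\tilde\chi=1$ and $\kappa=0$.*

The essential point is that the Hessian bound does not depend on $\tilde\chi$.

*Proof.* For $0<\varepsilon\le1/2$, put

$$R=(|z|^2+4^{-1/\varepsilon})^{1/2},\qquad G(z)=2(1-R^\varepsilon).$$

Then $G(0)=1$. For $|z|\le1/4$ we have $R\le1$ and $0\le G\le1$.

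Let $\zeta(z)$ be a smooth cutoff with values in $[0,1]$, equal to $1$ for $|z|\le1/8$ and to $0$ for $|z|\ge1/4$. Set $T_\varepsilon=\tilde\chi\zeta G$. For each $\sigma>0$, these functions tend to $0$ in $C^2$ on $\{|z|\ge\sigma\}$. Only the Hessian bound on $\{|z|<1/8\}$ remains to be checked.

Write $z=|z|\theta$, where $\theta\in\mathbb R^r$ is a unit vector. Let $\Pi$ be the orthogonal projection onto the vectors of $\{0\}\times\mathbb R^r$ perpendicular to $\theta$. Direct differentiation gives

$$\nabla G=-2\varepsilon R^{\varepsilon-2}z,\qquad D^2G\le2\varepsilon R^{\varepsilon-2}\big((1-\varepsilon)\,\theta\otimes\theta-\Pi\big).$$

For each unit vector $\xi\in\ker\Pi$, the matrix $\xi\otimes\xi-\Pi$ is a rotation of $E_r$, so it lies in $\mathcal F$. Summing over an orthonormal basis of $\ker\Pi$ gives $I-(n-r+2)\Pi\in\mathcal F$. Since $r\ge2$, also $I-n\Pi\in\mathcal F$.

At a point where $\chi>0$, put

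$$b=2\varepsilon R^{\varepsilon-2}\chi,\qquad a=(1-\varepsilon)b,\qquad \nu=2\varepsilon R^{\varepsilon-2}|z|\,\nabla\chi.$$

Then

$$D^2(\chi G)\le a\,\theta\otimes\theta-\theta\otimes\nu-\nu\otimes\theta-b\Pi+\kappa GI.$$

Let $\xi$ be the unit vector along $\theta-\nu/a$. It lies in $\ker\Pi$. Since $\nu\perp\theta$, completing the square bounds the first three terms by $a\,\xi\otimes\xi+(|\nu|^2/a)I$.

Nonnegativity of $\chi$ implies $|\nabla\chi|^2\le2\kappa\chi$, so $|\nu|^2/a\le8\varepsilon\kappa$. Therefore

$$D^2(\chi G)\le a(\xi\otimes\xi-\Pi)+\frac{\varepsilon b}n(I-n\Pi)+\Big(\kappa(8\varepsilon+G)-\frac{\varepsilon b}n\Big)I.$$

The first two matrices on the right belong to $\mathcal F$. Hence

$$D^2(\chi G)-\Big(\kappa(8\varepsilon+G)-\frac2n\,\varepsilon^2R^{\varepsilon-2}\chi\Big)I\in\mathcal F.\tag{4.1}$$

This also holds where $\chi=0$, because $\nabla\chi=0$ there.

For $y\notin Z$, the required bound follows from (4.1) once $8\varepsilon\kappa\le1$.

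For $y\in Z$, apply (4.1) to $\tilde\chi$, with $\tilde\kappa=\sup\|D^2\tilde\chi\|$. Choose $\eta\in(0,1)$ with $\tilde\kappa\eta\le1/2$. Where $G\le\eta$, the bracket in (4.1) is at most $1$ for small $\varepsilon$. Where $G>\eta$, we have $R^\varepsilon<1-\eta/2$, and so

$$\varepsilon^2R^{\varepsilon-2}\ge\varepsilon^2/R\ge\varepsilon^2(1-\eta/2)^{-1/\varepsilon}\longrightarrow\infty.$$

Since $\min_Z\tilde\chi>0$, the bracket is negative at all these points for small $\varepsilon$. ■

**Lemma 4.2.** *Let $T^1,T^2,\dots$ be smooth, uniformly bounded functions supported in $\{1/2\le|x|\le3\}$, with $D^2T^k-CI\in\mathcal F$ for a common $C\ge0$. There are indices $k(j)\to\infty$ such that*

$$S(x):=\sum_{j\ge0}4^{-j}\,T^{k(j)}(2^jx)$$

*is a $C^1$ function in $\mathcal U(\mathcal F)$, with $S(0)=0$ and $\nabla S(0)=0$.*

*Proof.* Let $k(j)\to\infty$ so slowly that $2^{-j}\sup|\nabla T^{k(j)}|\to0$. Each $x\ne0$ lies in the supports of at most three terms. Hence $S=O(|x|^2)$, $\nabla S(x)\to0$ as $x\to0$, and $D^2S-3CI\in\mathcal F$ away from $0$.

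The distributional inequalities extend across $0$. To see this, integrate by parts once and cut the test function off in $B_\delta$. The error is $O(\delta^{n-1})$, because $\nabla S$ is bounded. ■

*Proof of Theorem 4.1.* **Sufficiency.** For (a), condition (U) forces $\Lambda\ne\emptyset$. The $p_i$ are then linearly dependent, so $n-\dim K\le N-1$. If $\dim K\ge2$, we also have $n-\dim K\le n-2$. Thus either hypothesis in (a) allows us to apply Theorem 3.1(a). Sufficiency in (b) is Theorem 3.1(b), and in (c) it is Corollary 3.2.

**Necessity.** Since objectives may be repeated, it is enough to construct each example with the smallest relevant $N$.

Fix a smooth $\varphi\ge0$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\varphi(2^js)=1$ for $s>0$. Put $\chi(y)=|y|^2\varphi(|y|)$. Then $\chi=1$ on the unit sphere, and

$$\sum_{j\ge0}4^{-j}\chi(2^jy)=|y|^2\qquad(|y|\le1).\tag{4.2}$$

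(a) Suppose that $N\ge\tau+1$ and $n\ge\tau+2$. Take $r=\tau$ and $V=\{z=0\}$, so that $\dim V\ge2$.

Choose unit vectors $y_k\in V$ and smooth functions $\psi_k:V\to[0,1/2]$ with $\psi_k(y_k)=1/2$. We require their supports to be compact subsets of $\{\chi>0\}$ that lie in pairwise disjoint cones. Apply Lemma 4.1 with $\tilde\chi=\chi(1-\psi_k)$. It gives functions $T^k$ with a common Hessian bound and with $T^k\le1/k$ for $|z|\ge1/k$.

Let $S$ be given by Lemma 4.2. It has three properties.

- If $u\notin V$, then $S(tu)=o(t^2)$.
- If $u\in V$, then $S(tu)=t^2|u|^2$ for small $t$. This follows from (4.2), because the ray meets the support of at most one $\psi_k$, and each $k$ is used for finitely many $j$.
- At $x_j=2^{-j}y_{k(j)}\in V$, we have $S(x_j)=|x_j|^2/2$.

Let $p_1,\dots,p_{r+1}\in V^\perp$ be the vertices of an $r$-simplex with barycenter $0$. Define

$$f_i(x)=p_i\cdot x+4S(x)-3|x|^2\qquad(i=1,\dots,r+1).$$

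These objectives are $C^1$ and belong to $\mathcal U(\mathcal F)$. Their upper and lower Páles–Zeidan derivatives equal $2|u|^2$ on $V$ and $-6|u|^2$ off $V$. The critical cone is $V$, and the equal weights form a multiplier. So (U) holds. However, $f_i(x_j)=-|x_j|^2<0$ for every $i$.

(b) Suppose that $\tau\le n-1$, and take $r=n-1$, so that $y\in\mathbb R$. Construct $S$ as in (a), now with $\tilde\chi=\chi$. Then $S(y,0)=y^2$ near $0$, and $S(tu)=o(t^2)$ for every $u$ off the $y$-axis.

Fix a unit vector $e\in\mathbb R^{n-1}$. By a diagonal argument, there are $\sigma_j\downarrow0$ such that the points $x_j=2^{-j}(1,\sigma_je)$ satisfy $4^jS(x_j)\to0$. Put

$$a_j=\sigma_j^2+4^jS(x_j)+1/j,$$

so that $a_j\to0$. Let $W\ge0$ be smooth, supported in $\{1/2\le|x|\le3\}$, and equal to $1$ near $(1,0)$. Define

$$f(x)=|z|^2+S(x)-\sum_{j\ge1}a_j4^{-j}W(2^jx).$$

The last sum is of class $C^{1,1}$ and is $o(|x|^2)$. Thus $f$ is a $C^1$ function in $\mathcal U(\mathcal F)$ with $\nabla f(0)=0$.

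In the direction $(y,z)$, both Páles–Zeidan derivatives equal $2|z|^2$ if $z\ne0$, and $2y^2$ if $z=0$. So (P) holds. However, $f(x_j)\le-4^{-j}/j$ for large $j$.

(c) Suppose that $\tau\le n$, and take $r=n$. Choose unit vectors $u_k$ in pairwise disjoint open cones $\Gamma_k$. Translate the functions of Lemma 4.1 to $u_k$. This gives functions $T^k\ge0$, with a common Hessian bound, such that $T^k(u_k)=1$ and $T^k\le1/k$ outside $\Gamma_k$.

The function $S$ of Lemma 4.2 then satisfies $S(tu)=o(t^2)$ for every $u$. Hence $f=|x|^2-2S$ is a $C^1$ function in $-\mathcal U(\mathcal F)$ with $\nabla f(0)=0$ and $f^{00}_\pm(u)=2|u|^2$. Both (U) and (P) hold. However, $f(2^{-j}u_{k(j)})\le-4^{-j}$. ■

**Example 4.1.** For data with Laplacian bounded above, $\tau=2$. Condition (P) is sufficient only in the plane. Condition (U) is sufficient for every $N$ when $n\le3$. When $n\ge4$, it is sufficient exactly for $N\le2$.

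For $n\ge3$, the function $S$ in part (b) of the proof belongs to this class. Its second-order directional derivative is discontinuous, so it is not in $\mathcal E$ and is not $\ell$-stable. Corollary 3.1 nevertheless applies to any pair of objectives obtained by adding nonnegative multiples of $S$ to smooth functions.

## 5. Scalar problems with arbitrary conic bounds

For one objective and no constraints, convexity and rotation invariance of the cone can be dropped, and so can (H).

Let $\mathcal G\subset\mathbb S^n$ be a nonempty closed cone such that $X\in\mathcal G$ and $Y\le X$ imply $Y\in\mathcal G$. A continuous function $f$ is *$\mathcal G$-bounded* if there is a constant $C$ with the following property: whenever $\phi\in C^2$ and $f-\phi$ has a local minimum at a point $x$ near $0$, one has $D^2\phi(x)-CI\in\mathcal G$.

**Theorem 5.1.**

(a) *If $\mathcal G$ contains no nonzero positive semidefinite matrix, then every $\mathcal G$-bounded function $f$ satisfies*

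$$\liminf_{x\to0}\frac{f(x)-f(0)}{|x|^2/2}=\inf_{|u|=1}\ \liminf_{t\downarrow0}\frac{f(tu)-f(0)}{t^2/2}.\tag{5.1}$$

(b) *Otherwise, there is a $\mathcal G$-bounded function that is Lipschitz near $0$, is strictly differentiable at $0$, equals $|x|^2$ on an initial segment of every ray, and has no local minimum at $0$.*

We use the Krylov–Safonov local maximum principle, in the form given by [3, Theorem 4.8]. Let $\gamma\ge1$ and $\mathcal M(X)=\gamma\operatorname{tr}X_+-\operatorname{tr}X_-$. Suppose that $w\ge0$ is continuous and $\mathcal M(D^2w)\ge-C'$ on $B_s(x)$ in the viscosity sense, where $C'\ge0$. Then

$$w(x)\le C_1\Big(\operatorname*{avg}_{B_s(x)}w+C's^2\Big),\tag{5.2}$$

where $C_1$ depends only on $n$ and $\gamma$.

*Proof of Theorem 5.1.* (a) By compactness, there is $c>0$ with $\lambda_{\min}(X)\le-c\|X\|$ on $\mathcal G$. Hence, for a large $\gamma$, we have $\mathcal M(-X)\ge0$ for all $X\in\mathcal G$.

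Assume $f(0)=0$, and let $\beta$ be a real number smaller than the right side of (5.1). Put $w=(\beta|x|^2/2-f)_+$.

Let $\phi$ touch $w$ from above at $x$. If $w(x)=0$, then $D^2\phi(x)\ge0$. If $w(x)>0$, then $(\beta-C)I-D^2\phi(x)\in\mathcal G$. Since $\mathcal M$ is subadditive, in both cases $\mathcal M(D^2\phi(x))\ge-C'$ for a fixed $C'\ge0$.

The function $w$ vanishes on an initial segment of every ray. By dominated convergence,

$$\vartheta(t):=\frac{|\{w>0\}\cap B_{2t}|}{|B_t|}\to0.$$

Put $s(t)=t^{-2}\sup_{B_t}w$ and fix $\sigma\in(0,1)$. Applying (5.2) on balls of radius $\sigma t$ gives

$$s(t)\le4C_1\sigma^{-n}\vartheta(t)\,s(2t)+C_1C'\sigma^2.$$

For small $t$, the coefficient of $s(2t)$ is at most $1/2$. Iteration yields $\limsup_{t\downarrow0}s(t)\le2C_1C'\sigma^2$. As $\sigma$ is arbitrary, $w=o(|x|^2)$. So the left side of (5.1) is at least $\beta$. The opposite inequality in (5.1) is immediate.

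(b) In suitable orthonormal coordinates, $e_1\otimes e_1\in\mathcal G$. For $k\ge2$, put

$$Y_k(x)=k^2x_1^2-4kx_1x_2\ \le\ 5k^2x_1^2+x_2^2.$$

Choose smooth functions $\psi_k:\mathbb R\to[0,1]$ that attain the value $1$ and satisfy $|\psi_k'|+|\psi_k''|\le k^{-2}$. We require their supports to be disjoint and compact, with $\operatorname{supp}\psi_k\subset(-\infty,-k]$. Define

$$f_0(x)=|x|^2+\sum_k\psi_k(\log|x|)\,Y_k(x),\qquad f=\min\{f_0,|x|^2\},$$

with $f_0(0)=0$.

On the support of the $k$th term, $\nabla f_0=O(k^2e^{-k})$ and

$$D^2f_0\le10k^2\,e_1\otimes e_1+CI,$$

where $C\ge2$ does not depend on $k$. Hence $f$ is Lipschitz near $0$ and strictly differentiable at $0$. A function that touches $f$ from below touches either $|x|^2$, or $f_0$ at a nonzero point. So $f$ is $\mathcal G$-bounded.

For fixed $u$, we have $Y_k(u)\ge0$ for all large $k$. Thus $f(tu)=t^2|u|^2$ for small $t$. On the line spanned by $(2/k,1,0,\dots,0)$, however, $Y_k=-4x_2^2$. At the points of this line where $\psi_k(\log|x|)=1$, we get $f<0$. These points tend to $0$. ■

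## 6. Conclusions

Under (H), and for one-sided bounds given by admissible cones, a single number $\tau$ decides whether the Páles–Zeidan conditions recognize strict local Pareto minima of order two. For upper bounds, the uniform condition is sufficient exactly when $N\le\tau$ or $n\le\tau+1$, and the pointwise condition exactly when $n\le\tau$. For lower bounds, both are sufficient exactly when $\tau=\infty$. In the positive cases the derivatives along critical rays give the exact growth constant $\alpha$, and under (MFCQ) the conditions are also necessary.

For unconstrained scalar problems, the uniform condition is valid for a conic upper bound exactly when the cone contains no nonzero positive semidefinite matrix. The classification for several objectives remains open for cones that are not convex or not rotation invariant.
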